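# On the last iterate of stochastic projective Landweber–Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the mean square residual of the stochastic projective Landweber–Kaczmarz (sPLWK) method can be at an iteration index $k$ fixed in advance. We consider $N$ consistent linear equations in Hilbert spaces, exact data and a constant relaxation parameter $\theta\in(0,2)$, and we take the worst case over operators and initial errors of norm at most one. For randomized Kaczmarz this worst case is $O(1/k)$. We prove that for sPLWK it tends to zero if and only if $N=1$ and $\theta\ge1$, and that it then has exact order $1/k$. If $N\ge2$, then for each $k\ge2$ there is a system in which every squared residual at step $k$ is at least $\theta^2/4-\varepsilon$ whenever the last two indices differ. If $\theta<1$, the residual of one fixed ill-posed equation can decay arbitrarily slowly along a subsequence. Truncating the stepsizes restores a polynomial rate for every $N$ and $\theta$.

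Keywords: ill-posed problems, Landweber–Kaczmarz method, stochastic method, Polyak stepsize, last iterate

## 1. Introduction

Rabelo, Saporito and Leitão [14] introduced the sPLWK method as a randomized form of the projective methods in [8, 9]. Each step draws one equation and moves toward a half space containing its solutions. For exact data they show that the mean square residuals are summable [14, proposition 3.4], and they point out that these residuals need not be monotone [14, section 5.1].

Summability controls the residual at most indices. The method, however, returns the iterate at one index chosen *a priori*. We study what can be guaranteed at that index.

### 1.1. Problems under consideration

Let $A_i:X\to Y$ be bounded linear operators between real Hilbert spaces, and consider the consistent system

$$A_ix=y_i,\qquad i=0,\dots,N-1. \tag{1}$$

Equation $i$ is drawn with probability $p_i>0$. For the sPLWK iterates $x_k$ we set

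$$R_k:=\mathbb E\Big[\sum_i p_i\|A_ix_k-y_i\|^2\Big].$$

Given $N$, $(p_i)$ and $\theta$, let $W_k$ be the supremum of $R_k$ over all systems with $\|A_i\|\le1$ and all $x_0$ within distance one of a solution. A bound on $W_k$ involves neither the dimension nor a condition number, as is appropriate for ill-posed problems.

### 1.2. Starting point: last iterates of Kaczmarz and Polyak type methods

For scalar equations and $\theta=1$, sPLWK is the randomized Kaczmarz method [17]. After partial results in [2, 3], Dereziński and Dong [4] obtained the rate $O(1/k)$ for its last iterate. Schliserman and Koren [15] proved a nearly optimal last iterate bound for stochastic gradient descent on smooth convex losses with a common minimizer. These results do not cover stepsizes that depend on the iterate.

For operator equations the projective stepsize does depend on the iterate. With $\theta=1/2$ it is Polyak's stepsize [12] for $\frac12\|A_ix-y_i\|^2$. The usual dimension-free bounds for this stepsize concern the best iterate [6, 7] or an average [10]. Zamani and Glineur [18] determined its last iterate rate for deterministic Lipschitz convex problems. Applied to $\|Ax-y\|$, their result gives $W_k=O(k^{-1/2})$ for $N=1$ and $\theta=1$. We know of no previous determination of $W_k$ in any of the other cases.

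### 1.3. Main goals

We determine the order of $W_k$ for all $N$, all $(p_i)$ and all constant $\theta$. Put $\pi:=1-\sum_ip_i^2$. For $k\ge2$ the results are as follows; the upper bound $W_k\le1$ always holds.

| | $0<\theta<1$ | $\theta=1$ | $1<\theta<2$ |
|---|---|---|---|
| $N=1$ | $W_k\ge\theta^2/4$ | $W_k=k^k/(k+1)^{k+1}$ | $W_k\asymp1/k$ |
| $N\ge2$ | $W_k\ge\theta^2/4$ | $W_k\ge\pi/4$ | $W_k\ge\pi\theta^2/4$ |

Thus the recent guarantees for randomized Kaczmarz do not extend to sPLWK at any rate. For exact or over-relaxed projections, a second equation already changes the worst case from order $1/k$ to order one.

### 1.4. Outline of the manuscript

Section 2 fixes assumptions and notation. Section 3 treats one equation. It contains the upper bounds for $\theta\ge1$ (theorems 3.3 and 3.4) and the lower bounds for $\theta<1$ (theorems 3.6 and 3.7). Section 4 contains the lower bound for several equations (theorem 4.1). Section 5 analyzes truncated stepsizes (theorem 5.1), and section 6 lists the questions left open.

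## 2. The sPLWK method

### 2.1. Main assumptions

The following assumptions are in force throughout.

(A1) The data are exact, and (1) has a solution $x^\star$.

(A2) $\|A_i\|\le1$ for all $i$.

(A3) The relaxation parameter $\theta\in(0,2)$ is constant.

(A4) The indices $I_k$ are independent, with $\mathbb P(I_k=i)=p_i>0$.

### 2.2. Description of the method

For a bounded positive semidefinite operator $B$ and $Be\ne0$, define

$$\lambda_B(e):=\frac{\langle Be,e\rangle}{\|Be\|^2},\qquad T_Be:=e-\theta\lambda_B(e)Be.$$

Put $T_Be:=e$ if $Be=0$. We call $\lambda_B(e)$ the *stepsize* and $\theta\lambda_B(e)$ the *step*. With $B_i:=A_i^*A_i$ and $e_k:=x_k-x^\star$, the exact data iteration of [14] reads

$$e_{k+1}=T_{B_{I_k}}e_k. \tag{2}$$

We abbreviate

$$\lambda_k:=\lambda_{B_{I_k}}(e_k),\qquad \rho_k:=\|A_{I_k}e_k\|^2,\qquad s_k:=\lambda_k\rho_k,$$

with $\lambda_k:=1$ if $\rho_k=0$. Then $\lambda_k\ge1$ by (A2), and $R_k=\mathbb E[\rho_k]$.

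**Remark 2.1 (Invariances).** For $c>0$ we have $T_{cB}=T_B$ and $T_B(ce)=cT_Be$. The map $T_B$ is continuous wherever $Be\neq0$.

To construct an example it suffices to give $B_i$ and $e_0$, and then to take $A_i=(B_i/\|B_i\|)^{1/2}$ and $y_i=0$. A finite-dimensional example becomes ill-posed, with the same iterates, if one adds to each $A_i$ a compact injective direct summand on which $e_0$ vanishes.

**Remark 2.2 (Gain).** Expanding the square in (2) gives, as in [14, lemma 3.2],

$$\|e_{k+1}\|^2=\|e_k\|^2-\theta(2-\theta)s_k,\qquad\text{hence}\qquad \sum_k\rho_k\le\sum_ks_k\le\frac{\|e_0\|^2}{\theta(2-\theta)}. \tag{3}$$

In particular, the average of $x_0,\dots,x_k$ has mean square residual $O(1/k)$.

**Remark 2.3 (Zigzag orbit).** Let $B=\operatorname{diag}(1,\beta)$ with $0<\beta<1$. Put $m:=2/(1+\beta)$ and $q:=(1-\beta)/(1+\beta)$, and suppose $m\beta<\theta<m$. Define

$$u_\beta:=\Big(\frac{\beta(\theta-m\beta)}{m-\theta}\Big)^{1/2}.$$

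The step at $(\pm u_\beta,1)$ equals $m$. Therefore $T_B^j(u_\beta,1)=q^j((-1)^ju_\beta,1)$. As $\beta\to0$ we have $u_\beta\to0$ and $q\to1$. Orbits of this kind are classical for gradient methods [1, 5]; see [7] for Polyak's stepsize.

## 3. The case of a single equation

Here $N=1$, $B:=A_0^*A_0$, $g_k:=Be_k$ and $R_k=\rho_k$.

### 3.1. Exact and over-relaxed projections

Two lemmas are needed. The first excludes growth of $s_k$ while the stepsize increases.

**Lemma 3.1 (Monotone quantity).** *Let $1\le\theta<2$. As long as $g_k\neq0$, the sequence*

$$\frac{\rho_k}{\|g_k\|^{\theta}}=s_k^{1-\theta/2}\lambda_k^{\theta-1}$$

*is nonincreasing.*

**Proof.** The identity follows from the definitions. Define $a$ by $\langle g_{k+1},g_k\rangle=-a\|g_k\|^2$. Since $B$ is self-adjoint, $\langle g_{k+1},e_k\rangle=\langle e_{k+1},g_k\rangle=(1-\theta)\rho_k$. Hence

$$\rho_{k+1}=\langle g_{k+1},e_k\rangle-\theta\lambda_k\langle g_{k+1},g_k\rangle=(1-\theta+\theta a)\rho_k.$$

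Put $r:=\rho_{k+1}/\rho_k\ge0$. The function $r\mapsto r^{1/\theta}$ is concave, so $a=1+(r-1)/\theta\ge r^{1/\theta}$. The Cauchy–Schwarz inequality gives $\|g_{k+1}\|\ge a\|g_k\|\ge r^{1/\theta}\|g_k\|$, which is the claim. □

The second lemma limits the growth of $s_k$ while the steps stay below a given bound. It holds for every $\theta\in(0,2)$, and also for shortened steps.

**Lemma 3.2 (Confinement).** *For $l=j,\dots,k$, let $e_{l+1}=(I-\mu_lB)e_l$ and $\rho_l=\langle Be_l,e_l\rangle$. Suppose $0<\mu_l\le M$ and $\mu_l\|Be_l\|^2\le\theta\rho_l$. Then*

$$\mu_k\rho_k\le\frac{10}{(2-\theta)^2}\,M\rho_j.$$

**Proof.** Let $P$ be the spectral projection of $B$ for $[0,1/M]$, and put $H_l:=\|(I-P)e_l\|^2$. Then $H_l\le M\rho_l$.

Each $I-\mu_lB$ is a contraction on the range of $P$ and commutes with $B$. Thus $\langle BPe_l,Pe_l\rangle\le\rho_j$, and

$$\|Pe_l\|^2-\|Pe_{l+1}\|^2\le2\mu_l\rho_j.$$

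The hypothesis on $\mu_l$ gives $\|e_{l+1}\|^2\le\|e_l\|^2-(2-\theta)\mu_l\rho_l$. Adding the two inequalities, we obtain

$$H_{l+1}\le H_l+\mu_l\big(2\rho_j-(2-\theta)\rho_l\big). \tag{4}$$

Put $c:=2/(2-\theta)$. If $\rho_l\ge c\rho_j$, then $H_{l+1}\le H_l$. Otherwise $H_{l+1}\le M\rho_l+2M\rho_j\le(c+2)M\rho_j$. By induction, $H_k\le(c+2)M\rho_j$.

Now (4) with $l=k$ and $H_{k+1}\ge0$ give $(2-\theta)\mu_k\rho_k\le(c+4)M\rho_j$. Finally, $c+4\le10/(2-\theta)$. □

**Theorem 3.3 (Last iterate for $\theta\ge1$).** *Let $N=1$ and $1\le\theta<2$. Then $s_k\le10(2-\theta)^{-2}s_j$ for all $j\le k$, and*

$$\frac{2-\theta}{16(k+1)}\le W_k\le\frac{10}{\theta(2-\theta)^3(k+1)}.$$

*For each fixed equation and initial guess, $R_k=o(1/k)$.*

**Proof.** We may assume $g_k\ne0$; then all earlier gradients are nonzero. Choose $l\in\{j,\dots,k\}$ for which $\lambda_l$ is largest.

Since $\lambda_l\ge\lambda_j$, lemma 3.1 gives $s_l\le s_j$. Lemma 3.2, applied from $l$ to $k$ with $M=\theta\lambda_l$, gives $s_k\le10(2-\theta)^{-2}s_l$. This proves the first assertion.

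Summing over $0\le j\le k$ and using (3) gives the upper bound for $W_k$. Summing over $k/2\le j\le k$ gives $R_k=o(1/k)$.

For the lower bound, take the orbit of remark 2.3 with $\beta=(2-\theta)/(8(k+1))$. It satisfies $\rho_k=q^{2k}\rho_0\ge(1-4k\beta)\beta\|e_0\|^2\ge\frac12\beta\|e_0\|^2$. □

For exact projections the worst case can be computed. The monotonicity used in the next proof is of the type found in [1, 5, 13].

**Theorem 3.4 (Exact projections).** *If $N=1$, $\theta=1$ and $k\ge1$, then $W_k=k^k/(k+1)^{k+1}$.*

**Proof.** We may assume $g_k\neq0$. Put $\sigma_j:=s_j/\|e_j\|^2$, so that $\|e_{j+1}\|^2=\langle e_{j+1},e_j\rangle=(1-\sigma_j)\|e_j\|^2$.

Both $g_{j+1}$ and $d_j:=e_{j+1}-(1-\sigma_j)e_j$ are orthogonal to $e_j$, and $\|d_j\|^2=\sigma_j\|e_{j+1}\|^2$. Hence

$$\rho_{j+1}=\langle g_{j+1},d_j\rangle\le\|g_{j+1}\|\sqrt{\sigma_j}\,\|e_{j+1}\|, \tag{5}$$

that is, $\sigma_{j+1}\le\sigma_j$. It follows that

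$$\rho_k\le s_k\le\sigma_k(1-\sigma_k)^k\|e_0\|^2\le\frac{k^k}{(k+1)^{k+1}}\|e_0\|^2.$$

Conversely, let $B=\operatorname{diag}(1,\beta)$ with $0<\beta<1$, and let $v=(\sqrt t,\sqrt{1-t})$ with $t=1/(k+1)$. In the plane (5) is an equality, so $\sigma_j$ equals a constant $\sigma<1$ along the orbit of $v$. Moreover, $e_{j+2}$ is parallel to $e_j$, because both are orthogonal to $g_{j+1}$.

Start from $v$ if $k$ is even, and from $T_Bv/\|T_Bv\|$ if $k$ is odd. Then $e_k=\pm(1-\sigma)^{k/2}v$, so $\rho_k\ge(1-\sigma)^kt$. As $\beta\to0$, we have $\sigma=\langle Bv,v\rangle^2/\|Bv\|^2\to t$. □

### 3.2. Under-relaxed projections

For $\theta<1$ we construct orbits backwards in time.

**Lemma 3.5 (Preimages).** *Let $0<\theta<1$ and $0<\beta\le\theta/4$. Let $B=1\oplus D$ on $\mathbb R\oplus Z$, where $0\le D\le\beta I$. Fix $(u',w')$ with $\varrho:=\langle Dw',w'\rangle>0$.*

*(a) There is $(u,w)$ with $T_B(u,w)=(u',w')$ whose step $\mu$ lies in $(\theta,1]$, and*

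$$\max\Big\{\frac{|u'|}{1-\theta},\sqrt{\theta\varrho/2}\Big\}\le|u|\le\frac{|u'|+\sqrt\beta\|w\|}{1-\theta}.$$

*(b) If $u'^2\le\theta^2\varrho/(16\beta)$, there is also a preimage whose step lies in $[1,\theta/(2\beta)]$, and*

$$u^2\le\frac{\beta\|w\|^2}{1-\theta},\qquad \mu\le2+\frac{2u'^2}{\theta\varrho}.$$

*In both cases $w=(I-\mu D)^{-1}w'$.*

**Proof.** Let $\bar\mu:=\theta/(2\beta)\ge2$. For $\theta\le\mu\le\bar\mu$ put

$$w:=(I-\mu D)^{-1}w',\qquad \Psi(\mu):=\theta\langle Dw,w\rangle-\mu\|Dw\|^2.$$

Since $\|Dw\|^2\le\beta\langle Dw,w\rangle$, we have $\theta\varrho/2\le\Psi(\mu)\le\beta\|w\|^2$.

If $\mu>\theta$ and $u^2=\Psi(\mu)/(\mu-\theta)$, then the step at $(u,w)$ equals $\mu$, and $T_B(u,w)=((1-\mu)u,w')$. The sign of $u$ is free. It therefore suffices to solve

$$\frac{(1-\mu)^2}{\mu-\theta}\Psi(\mu)=u'^2. \tag{6}$$

The left side is continuous. It tends to infinity as $\mu\downarrow\theta$ and vanishes at $\mu=1$. At $\bar\mu$ it is at least $(\bar\mu/4)(\theta\varrho/2)=\theta^2\varrho/(16\beta)$. This proves existence in both cases.

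In (a), the lower bounds follow from $0\le1-\mu<1-\theta$ and $u^2\ge\Psi$. The upper bound follows from $(1-\theta)u^2=uu'+\Psi$. In (b), use $\mu-\theta\ge1-\theta$, and insert $(\mu-1)^2/(\mu-\theta)\ge\mu-2$ into (6). □

**Theorem 3.6 (No uniform rate for $\theta<1$).** *If $0<\theta<1$, then $W_k\ge\theta^2/4$ for all $k\ge1$, all $N$ and all $(p_i)$.*

**Proof.** By taking equal operators we reduce to $N=1$. Let $B=\operatorname{diag}(1,\beta)$ and prescribe $e_{k-1}=(\beta,1)$. Applying lemma 3.5(a) $k-1$ times produces an initial error $e_0$, and $e_0\to(0,1)$ as $\beta\to0$.

The stepsize at $e_{k-1}$ is $(1+\beta)/(2\beta)$. Hence the first coordinate of $e_k$ is $\beta-\theta(1+\beta)/2$, and $\liminf_{\beta\to0}\rho_k/\|e_0\|^2\ge\theta^2/4$. □

The equation in this proof depends on $k$. In infinite dimensions one equation suffices.

**Theorem 3.7 (Arbitrarily slow decay).** *Let $N=1$, $0<\theta<1$ and $\varepsilon_k\to0$. There are a compact injective diagonal operator $A_0$ on $\ell^2$, with $\|A_0\|=1$, and an initial error $e_0$ such that $R_k\ge\varepsilon_k$ for infinitely many $k$.*

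**Proof.** We take $B=\operatorname{diag}(b_1,b_2,\dots)$ with $b_1=1$ and $b_{j+1}=\beta_jb_j$, where $\beta_j\le\theta/4$ is chosen below. Put

$$a_j:=6^{-j},\qquad K:=\frac4{1-\theta},\qquad h_j:=\frac{\theta(1-\theta)a_{j+1}}8.$$

Let $\mathcal S_j$ consist of the $e\in\ell^2$ whose first $j-1$ coordinates vanish, whose $j$th coordinate has modulus at least $a_j$, and which satisfy $\|e\|\le Ka_j$. Once $b_j$ is fixed, choose $n_j\ge j$ such that $\varepsilon_k\le b_jh_j^2$ for all $k\ge n_j$.

*Step 1. One stage.* We claim that there are $\beta_j$ and $\ell_j$, independent of $\beta_{j+1},\beta_{j+2},\dots$, such that every point of $\mathcal S_{j+1}$ is reached from a point of $\mathcal S_j$ by an orbit with these properties:

(i) it has at most $\ell_j$ steps;

(ii) at some time at least $n_j$, its $j$th coordinate has modulus at least $h_j$;

(iii) the later coordinates decrease in modulus, each by a total factor of at most $3$.

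Write $u$ for the $j$th coordinate and $w$ for the later ones. Apply lemma 3.5 to $B/b_j$ with $\beta=\beta_j$. Going backwards only enlarges the coordinates of $w$, so $\varrho\ge\beta a_{j+1}^2$ throughout. Starting from the target point, where $u=0$, we go backwards in three phases:

1. Use (a) until $|u|\ge h_j$.
2. Use (b) once.
3. Use (a) until $|u|\ge a_j$.

The constants in the $O$-terms below depend only on $\theta$ and $j$. By the lower bounds in (a), phases 1 and 3 take $O(\log(1/\beta))$ steps. Each of these steps enlarges a coordinate of $w$ by a factor at most $(1-\beta)^{-1}$, and phase 2 by a factor at most $2$. This gives (i), and also (iii) for small $\beta$.

Consequently $\|w\|\le3Ka_{j+1}$, and each use of (a) satisfies $|u|\le|u'|/(1-\theta)+O(\sqrt\beta)$. For small $\beta$, phase 1 therefore ends with $|u|\le\theta a_{j+1}/4$, so (b) is applicable. It returns $|u|=O(\sqrt\beta)$.

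Again for small $\beta$, phase 3 lasts at least $n_j$ steps, which gives (ii), and it ends with $|u|\le Ka_j/2$. The resulting point has norm at most $Ka_j/2+3Ka_{j+1}=Ka_j$, so it belongs to $\mathcal S_j$.

*Step 2. Passage to the limit.* For each $J$, start from $a_{J+1}$ times the $(J+1)$st unit vector and apply step 1 for $j=J,\dots,1$. This gives an orbit $(e_k^J)_k$. For each $j\le J$ it has squared residual at least $b_jh_j^2$ at some time $k_j^J\in[n_j,\ell_1+\dots+\ell_j]$.

By (iii), the $j$th coordinate of $e_0^J$ has modulus at most $K2^{-j}$. Hence we can pass to a subsequence along which $e_0^J\to e_0$ in $\ell^2$ and each $k_j^J$ is eventually equal to some $k_j$.

Every stage has at least one step. By (iii), the $(k+1)$st coordinate of $e_k^J$ therefore has modulus at least $a_{k+1}$ for $J\ge k$. Thus $\|Be_k^J\|$ stays away from zero as $J\to\infty$, and induction on $k$ gives $e_k^J\to T_B^ke_0$.

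We conclude that $R_{k_j}\ge b_jh_j^2\ge\varepsilon_{k_j}$, with $k_j\ge j$. □

## 4. The case of several equations

We now show that theorem 3.3 fails for $N\ge2$, whichever equations are selected before the last two steps.

In the construction, all operators agree on $e_0,\dots,e_{k-3}$, an idea familiar from complexity lower bounds [11]. The first $k-2$ steps are then deterministic and follow a zigzag orbit. At the next step a rank one term becomes active and shortens the step, so that the oscillating coordinate is removed. This makes the final stepsize very large.

**Theorem 4.1 (No uniform rate for $N\ge2$).** *Let $N\ge2$, $0<\theta<2$, $k\ge2$ and $\varepsilon>0$. There are a uniquely solvable system (1) in $\mathbb R^{k+N+3}$ with $\|A_i\|=1$, and a point $x_0$ with $\|x_0-x^\star\|=1$, such that every index sequence with $I_{k-2}\ne I_{k-1}$ yields*

$$\min_i\|A_ix_k-y_i\|^2\ge\theta^2/4-\varepsilon.$$

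*In particular, $W_k\ge\big(1-\sum_ip_i^2\big)\theta^2/4$.*

**Proof.** Put $n:=k-2$. We use parameters $\beta$ small, $\tau$ small and $L$ large, chosen in this order.

*Step 1. A reference orbit.* Fix distinct numbers $t_1,\dots,t_k\in(0,1)$. On $E:=\mathbb R^2\oplus\mathbb R^k$ let $D:=\operatorname{diag}(1,\beta,t_1,\dots,t_k)$. With $u_\beta$ as in remark 2.3, define

$$v_0:=(u_\beta,1,\tau,\dots,\tau),\qquad v_{j+1}:=T_Dv_j\quad(j<n),\qquad v_{n+1}:=(I-D)v_n.$$

Let $m_j:=\theta\lambda_D(v_j)$ for $j\le n$. By remark 2.3 and continuity, as $\tau\to0$,

$$m_j\to\frac2{1+\beta}>1,\qquad v_{n+1}\to\big(0,(1-\beta)q^n,0,\dots,0\big). \tag{7}$$

Fix $\tau>0$ so small that all $m_j>1$ and $\sigma:=\|Dv_{n+1}\|>0$. Since $m_n>1$, there is $\kappa>0$ with

$$\theta\langle Dv_n,v_n\rangle=\|Dv_n\|^2+\kappa^2. \tag{8}$$

The $\mathbb R^k$-component of $v_j$ consists of the values at $t_1,\dots,t_k$ of a polynomial of exact degree $j$. Hence the $\mathbb R^k$-components of $v_0,\dots,v_{n+1}$ form a basis of $\mathbb R^k$.

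*Step 2. A coordinate with a large eigenvalue.* On $X:=E\oplus\mathbb R\oplus\mathbb R^N$ let $B:=D\oplus L\oplus0$. Define

$$e_0:=(v_0,h_0,0),\qquad h_0:=\frac{\sigma}{L(1-L)\prod_{l<n}(1-m_lL)},$$

and $e_{j+1}:=T_Be_j$ for $j<n$. Denote the middle coordinate of $e_j$ by $h_j$.

We claim that, for $j\le n$ and $L\to\infty$, the $E$-component of $e_j$ tends to $v_j$ and

$$Lh_j\,(1-L)\prod_{j\le l<n}(1-m_lL)\to\sigma. \tag{9}$$

This is clear for $j=0$. If it holds for some $j<n$, then $Lh_j\to0$, so $\theta\lambda_B(e_j)\to m_j$. Consequently $(1-\theta\lambda_B(e_j)L)/(1-m_jL)\to1$, and the claim follows for $j+1$. In particular,

$$L(1-L)h_n\to\sigma. \tag{10}$$

*Step 3. The operators.* For large $L$, steps 1 and 2 provide a unique $f\in\mathbb R^k\subset E$ with

$$\langle f,e_j\rangle=0\quad(j<n),\qquad\langle f,e_n\rangle=1,\qquad\langle f,v_{n+1}\rangle=0.$$

It stays bounded as $L\to\infty$. Let $\zeta_0,\dots,\zeta_{N-1}$ be the unit vectors of the summand $\mathbb R^N$, put $\eta:=L^{-1/4}$, and define

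$$z_i:=\eta f+\kappa\eta^{-1}\zeta_i,\qquad B_i:=B+\langle\,\cdot\,,z_i\rangle z_i.$$

The vector $z_i$ has middle coordinate zero, and $\|z_i\|^2=O(\sqrt L)$. Hence $\|B_i\|=L$ for large $L$. The $B_i$ have no common null vector. We take $A_i:=(B_i/L)^{1/2}$ and $y_i:=0$.

For $j<n$ we have $\langle z_i,e_j\rangle=0$, so $B_ie_j=Be_j$ for every $i$. Thus $e_0,\dots,e_n$ are the sPLWK errors for every index sequence.

*Step 4. The last two steps.* Let $I_n=i$ and $I_{n+1}=i'\ne i$. All limits in this step are taken as $L\to\infty$. Since $\langle z_i,e_n\rangle=\eta$,

$$B_ie_n=Be_n+\eta^2f+\kappa\zeta_i,\qquad\langle B_ie_n,e_n\rangle=\langle Be_n,e_n\rangle+\eta^2.$$

By (8) and (10), the step $\nu:=\theta\lambda_{B_i}(e_n)$ tends to $1$. The vector $e_{n+1}=e_n-\nu B_ie_n$ therefore has these properties:

- its $E$-component tends to $v_{n+1}$, so $\langle f,e_{n+1}\rangle\to0$;
- its middle coordinate satisfies $Lh_{n+1}=L(1-\nu L)h_n\to\sigma$;
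- its $\mathbb R^N$-component is a multiple of $\zeta_i$, and so is orthogonal to $\zeta_{i'}$.

It follows that

$$B_{i'}e_{n+1}=Be_{n+1}+\langle f,e_{n+1}\rangle(\eta^2f+\kappa\zeta_{i'})\to(Dv_{n+1},\sigma,0),$$

and that $\langle B_{i'}e_{n+1},e_{n+1}\rangle\to\langle Dv_{n+1},v_{n+1}\rangle$. The limiting gradient has squared norm $2\sigma^2$. Hence the middle coordinate of $e_k=e_{n+2}$ satisfies

$$h_k\to-\frac\theta2\,\frac{\langle Dv_{n+1},v_{n+1}\rangle}{\|Dv_{n+1}\|}. \tag{11}$$

*Step 5. Conclusion.* Since $B_l\ge B$, we have $\|A_le_k\|^2\ge h_k^2$ for every $l$. By (7), the right side of (11) tends to $-\frac\theta2(1-\beta)q^n$ as $\tau\to0$.

Letting $L\to\infty$, then $\tau\to0$, then $\beta\to0$, we obtain $h_k^2\to\theta^2/4$ and $\|e_0\|\to1$. There are finitely many pairs $(i,i')$, so one choice of parameters serves all of them. Rescale $e_0$ using remark 2.1.

The last assertion follows from $\mathbb P(I_{k-2}\ne I_{k-1})=1-\sum_ip_i^2$. □

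**Remark 4.2 (Other orderings).** The main assertion of theorem 4.1 is pathwise. It applies to the untruncated cyclic method of [8], where consecutive indices always differ, and to any adaptive selection rule that avoids immediate repetitions. For uniform sampling it applies with probability $1-1/N$.

**Remark 4.3 (Noisy data).** For fixed $k$, the noisy sPLWK iterates converge in mean square to the exact ones as the noise level $\delta$ tends to zero [14, theorem 4.3]. Suppose $N\ge2$ or $\theta<1$. Theorems 3.6 and 4.1 then exclude any bound $\varepsilon_k+\varphi(\delta)$ on the noisy mean square residual that is uniform over the normalized systems and has $\varepsilon_k\to0$ and $\varphi(0+)=0$.

## 5. Truncated stepsizes

Fix $\Lambda\ge1$ and replace $\lambda_k$ in the iteration by $\min\{\lambda_k,\Lambda\}$. Such truncations appear in [8, 10]. Let $W_k^\Lambda$ be the corresponding worst case. Part (a) below adapts the comparison with earlier iterates used in [2, 16].

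**Theorem 5.1 (Rates under truncation).** *Let $0<\theta<2$ and $k\ge1$.*

*(a) For all $N$ and $(p_i)$,*

$$W_k^\Lambda\le\frac1{\theta(2-\theta)}\Big(\frac2{k+2}\Big)^{\omega},\qquad\omega:=\frac{(2-\theta)^2}{4\Lambda}.$$

*(b) For $N=1$,*

$$W_k^\Lambda\le\min\Big\{1,\frac{10\Lambda}{\theta(2-\theta)^3(k+1)}\Big\}.$$

*(c) Let $N=1$, $\theta<1$ and $\Lambda\ge M/\theta$, where $M:=2+2/(\theta(1-\theta))$. Then (b) is sharp up to a factor depending only on $\theta$:*

$$W_k^\Lambda\ge\frac{\theta^2}{32}\min\Big\{1,\frac{\theta^2(1-\theta)\Lambda}{16k}\Big\}.$$

**Proof.** The steps $\mu_l:=\theta\min\{\lambda_l,\Lambda\}$ satisfy $\theta\le\mu_l\le\theta\Lambda$ and $\mu_l\|B_{I_l}e_l\|^2\le\theta\rho_l$. Hence $\|e_l\|$ is nonincreasing and $\sum_l\rho_l\le\|e_0\|^2/(\theta(2-\theta))$.

(a) For $j\le l$ put $a:=\|A_{I_l}e_l\|$ and $b:=\|A_{I_l}e_j\|$. Expanding the square and applying Young's inequality gives

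$$\|e_{l+1}-e_j\|^2-\|e_l-e_j\|^2\le-\mu_l\big((2-\theta)a^2-2ab\big)\le-\frac{\theta(2-\theta)}2a^2+\frac{2\theta\Lambda}{2-\theta}b^2.$$

The index $I_l$ is independent of $(e_j,e_l)$, so $\mathbb E[a^2]=R_l$ and $\mathbb E[b^2]=R_j$. Put $S_j:=\sum_{l=j}^kR_l$. Summation over $l=j,\dots,k$ yields $\omega S_j\le(k-j+1)R_j$. Therefore

$$S_{j+1}=S_j-R_j\le\Big(1-\frac{\omega}{k-j+1}\Big)S_j\qquad(j<k).$$

It follows that $R_k=S_k\le S_0\prod_{r=2}^{k+1}(1-\omega/r)\le S_0\,(2/(k+2))^\omega$.

(b) Lemma 3.2 with the step bound $\theta\Lambda$ gives $\rho_k\le10(2-\theta)^{-2}\Lambda\rho_j$ for all $j\le k$. Sum over $j$.

(c) Let $B=\operatorname{diag}(1,\beta)$ with $\beta:=\theta^2(1-\theta)/(16k)$, and put $\Lambda':=\min\{\Lambda,1/\beta\}\ge4/\theta$. Prescribe $e_{k-1}=(\sqrt{\beta/\Lambda'},1)$.

This point satisfies $u^2\le\beta w^2/(1-\theta)$. Every point with this property meets the hypothesis of lemma 3.5(b). Its preimage has the same property, and the corresponding step is at most $M$.

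We can thus go back $k-1$ steps, and the truncation is inactive along the way. Since $M\beta k\le1/4$, we obtain $\|e_0\|^2\le(4/3)^2(1+1/16)<2$.

At $e_{k-1}$ the untruncated stepsize is $(1+\Lambda')/(1+\beta\Lambda')\ge\Lambda'/2$. Hence $\mu_{k-1}\ge\theta\Lambda'/2\ge2$, and

$$\rho_k\ge(\mu_{k-1}-1)^2\frac{\beta}{\Lambda'}\ge\frac{\theta^2\beta\Lambda'}{16}.$$

Dividing by $\|e_0\|^2$ proves the claim. □

**Remark 5.2 (Well-conditioned blocks).** If the nonzero spectrum of every $A_i^*A_i$ lies in $[1/\Lambda,1]$, the truncation is never active, and (a) applies to sPLWK itself. Examples as in theorem 4.1 therefore require blocks whose condition numbers grow with $k$.

## 6. Conclusions

For exact data and constant relaxation, the last iterate of sPLWK has a dimension-free residual rate exactly when there is one equation and $\theta\ge1$. That rate is $1/k$. In all other cases, the summability established in [14] gives no uniform decay at a prescribed index. Averaging recovers the rate $1/k$, and truncation gives a polynomial rate for the last iterate itself.

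Three questions remain open:

1. The systems in theorem 4.1 depend on $k$. We do not know whether a single system can show arbitrarily slow decay when $N\ge2$ and $\theta\ge1$.
2. We do not know the best exponent in theorem 5.1(a) for $N\ge2$.
3. Variable relaxation parameters $\theta_k$, which [14] permits, are not covered here.

## References

[1] Akaike H 1959 On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method *Ann. Inst. Stat. Math.* **11** 1–16

[2] Attia A, Schliserman M, Sherman U and Koren T 2025 Fast last-iterate convergence of SGD in the smooth interpolation regime (arXiv:2507.11274)

[3] Dereziński M and Dong X 2026 Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size (arXiv:2604.09909)

[4] Dereziński M and Dong X 2026 How AI settled the complexity of the oldest SGD algorithm (arXiv:2606.29593)

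[5] Forsythe G E 1968 On the asymptotic directions of the $s$-dimensional optimum gradient method *Numer. Math.* **11** 57–76

[6] Hazan E and Kakade S 2019 Revisiting the Polyak step size (arXiv:1905.00313)

[7] He C, Gao W, Jiang B, Udell M and Zhang S 2025 New results on the Polyak stepsize: tight convergence analysis and universal function classes (preprint)

[8] Leitão A and Svaiter B F 2016 On projective Landweber–Kaczmarz methods for solving systems of nonlinear ill-posed equations *Inverse Problems* **32** 025004

[9] Leitão A and Svaiter B F 2018 On a family of gradient-type projection methods for nonlinear ill-posed problems *Numer. Funct. Anal. Optim.* **39** 1153–80

[10] Loizou N, Vaswani S, Laradji I and Lacoste-Julien S 2021 Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence *Proc. AISTATS*

[11] Nemirovsky A S and Yudin D B 1983 *Problem Complexity and Method Efficiency in Optimization* (New York: Wiley)

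[12] Polyak B T 1969 Minimization of unsmooth functionals *USSR Comput. Math. Math. Phys.* **9** 14–29

[13] Pronzato L, Wynn H P and Zhigljavsky A A 2006 Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces *Math. Program.* **107** 409–38

[14] Rabelo J C, Saporito Y F and Leitão A 2022 On stochastic Kaczmarz type methods for solving large scale systems of ill-posed equations *Inverse Problems* **38** 025003

[15] Schliserman M and Koren T 2026 Near-optimal last-iterate convergence of SGD in the smooth interpolation regime (arXiv:2610.25469)

[16] Shamir O and Zhang T 2013 Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes *Proc. ICML*

[17] Strohmer T and Vershynin R 2009 A randomized Kaczmarz algorithm with exponential convergence *J. Fourier Anal. Appl.* **15** 262–78

[18] Zamani M and Glineur F 2024 Exact convergence rate of the subgradient method by using Polyak step size (arXiv:2407.15195)
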